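# Certifying Individual Predictions Against Natural Adversaries: Optimal Rates via Localized Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A PAC-Bayes risk certificate concerns test examples drawn independently of the training data. An adversary who has seen that data need not draw them this way. We determine what can be guaranteed when the test data have exactly the right distribution but depend arbitrarily on the training sample. With $N$ training examples, $M\le N$ test examples and a complexity of $K$ nats, the minimax excess error is of order $\sqrt{K/\sqrt{NM}}$. This is the classical rate with the sample size replaced by a geometric mean. In particular, guarantees for individual predictions ($M=1$) require a sample size quadratic in the KL divergence. We find the rate, up to logarithmic factors, across noise levels and dual VC dimensions.

The upper bounds come from localized priors, which also give an empirical certificate valid at all inputs simultaneously. The lower bounds come from an explicit attack that never consults the model and whose output cannot be told apart from a clean input. Rejecting half of all clean inputs does not improve the rate. A Gibbs posterior tuned for risk alone can remain confidently wrong until $N$ is exponential in $K$.

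## 1 Introduction

A patient or a loan applicant receives one prediction from a model, and wants to know whether that prediction can be trusted. In fraud detection and content filtering, the input may also be chosen by someone who knows how the model was trained. A bound on the average error settles neither case.

PAC-Bayes theory [2, 3] bounds the average error through the divergence between a posterior and a prior. Dong [1] builds such certificates for deep networks from Catoni's localized priors. That work then applies Markov's inequality to obtain per-prediction guarantees, and proposes to filter adversarial inputs by their posterior risk. The Markov step requires the input to be independent of the training sample, so it does not cover the adversarial use.

Some restriction on the adversary is unavoidable. A classifier that must never err has to reject every input on which two consistent hypotheses disagree [6, 7], and this can be almost every input. We therefore keep the distribution of the test data and drop only their independence. A *natural adversary* sees the training sample and returns a test set whose law is exactly that of an i.i.d. sample. We call the largest error it can cause the *coupled risk*. For one test example, a small coupled risk is equivalent to a simultaneous guarantee for all individuals, in which the difficult individuals are fixed before the sample is drawn (Section 2).

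We determine the optimal coupled risk. Table 1 shows the main cases.

**Table 1:** Minimax excess error at complexity $K$ (Theorem 4.1). The coupled rates are exact up to constants in the first row, and up to logarithms in the second.

| | Independent test data | Coupled, $M$ examples | Coupled, one example |
|---|---|---|---|
| Noisy labels | $\sqrt{K/N}$ | $(K^2/NM)^{1/4}$ | $(K^2/N)^{1/4}$ |
| Realizable | $K/N$ | $\min\{K/\sqrt{NM},\,K^2/N\}$ | $K^2/N$ |

Localization is what makes these rates possible. A PAC-Bayes bound with a fixed prior, applied to the test set, gives $\sqrt{K/M}$. That is vacuous for $M\le K$ however much training data we have.

In summary, we (i) give an empirical certificate that holds at all inputs at once, (ii) prove matching upper and lower bounds on the coupled risk, and (iii) show that rejection cannot lower this price and that a risk-optimal temperature can raise it exponentially.

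## 2 PAC-Bayes Preliminaries and Notation

Let $S$ consist of $N\ge2$ independent examples $z=(x,y)$ from a distribution $D$, with $y\in\{\pm1\}$. A classifier $f_\theta$ has loss $\ell_z(\theta)=\mathbf 1\{f_\theta(x)\ne y\}$, empirical risk $r_S(\theta)$ and population risk $R(\theta)$. We write $\rho[g]$ for the mean of $g$ under $\rho$. Spaces are Polish, suprema are assumed measurable, and $c,C$ denote positive universal constants.

Given a prior $\pi$ and $\lambda>0$, the *Gibbs posterior* and the *localized prior* are

$$\rho_\lambda\propto\pi\,e^{-\lambda r_S},\qquad \pi_\lambda\propto\pi\,e^{-\lambda R}.$$

The prior in [1] is an empirical substitute for a measure of the second kind. We use $\pi_\lambda$ itself and never need to compute it. The Donsker–Varadhan formula $\log\pi[e^g]=\sup_\rho\{\rho[g]-\mathrm{KL}(\rho\|\pi)\}$ gives

$$F_\lambda:=-\tfrac1\lambda\log\pi[e^{-\lambda R}]=\inf_\rho\Big\{\rho[R]+\tfrac1\lambda\mathrm{KL}(\rho\|\pi)\Big\}\ \ge\ \pi_\lambda[R].$$

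Our benchmark is the best risk at complexity $K$,

$$R_K(D)=\inf\{\rho[R]:\mathrm{KL}(\rho\|\pi)\le K\},\qquad\text{so that}\quad F_\lambda\le R_K+K/\lambda .$$

A *predictor* $A$ is any rule that, given $S$ and one input $x$, outputs the label $y$ with probability $A(y\mid S,x)$. A *selective* predictor may also reject. Its error on $z=(x,y)$ is $e_A(S,z)=A(-y\mid S,x)$. The **coupled risk** is

$$\mathcal C_M(A,D)=\sup\ \mathbf E\Big[\frac1M\sum_{z\in S'}e_A(S,z)\Big],$$

where the supremum runs over all joint laws with $S\sim D^N$ and $S'\sim D^M$. The independent coupling gives the usual expected risk, and $\mathcal C_M\le\mathcal C_1$.

Kantorovich duality for bounded Borel costs [11] gives

$$\mathcal C_1(A,D)=\inf\big\{\mathbf E\,a(S)+\mathbf E\,u(z):\ e_A(S,z)\le a(S)+u(z)\ \text{ for all }S,z\big\}.$$

Thus $\mathcal C_1$ is the value of the best guarantee that bounds every individual's error by a fixed difficulty $u(z)$ plus a slack common to everyone. Our proofs use only the immediate direction "$\le$".

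The *dual VC dimension* is the largest $k$ such that some $k$ classifiers display all $2^k$ label patterns as $x$ varies.

## 3 Localized PAC-Bayes Bounds for Individual Predictions

Define the *difficulty* of an example as its loss under the localized prior, $u_\lambda(z)=\pi_\lambda[\ell_z]$. This function does not depend on $S$. Our first theorem shows that one empirical number controls both its mean and its uniform distance from the losses of the trained posterior. Both theorems in this section hold for any loss in $[0,1]$.

**Theorem 3.1** (Empirical Bound for All Inputs). *Fix $0<\lambda\le N$ and $\delta\in(0,1)$, and let $L=\log(3/\delta)$. For a posterior $\rho$, put*

$$\hat B=\frac{\rho[r_S]+(\mathrm{KL}(\rho\|\pi)+L)/\lambda}{1-\lambda/(2N)},\qquad \hat s=4\lambda\sqrt{\hat BL/N}.$$

*With probability at least $1-\delta$, for every $\rho$,*

$$\mathbf E_{z\sim D}\,u_\lambda(z)\le\hat B\qquad\text{and}\qquad\sup_z\big|\rho_\lambda[\ell_z]-u_\lambda(z)\big|\le\hat s .$$

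*Proof sketch.* The density of $\rho_\lambda$ with respect to $\pi_\lambda$ is proportional to $e^{-\lambda(r_S-R)}$. Its fluctuations are governed by exponential moments of $R$ under $\pi_\lambda$, which $F_\lambda$ controls. This bounds the total variation distance, and hence all inputs at once. See Appendix A.1. $\square$

Suppose we accept a label only when its vote under $\rho_\lambda$ exceeds $1/2+\hat s$. On the event of the theorem:

- Every accepted label, at any input on or off the distribution, is the majority label of $\pi_\lambda$.
- All accepted errors lie in the fixed set $\{u_\lambda>1/2\}$, which has mass at most $2\hat B$.
- If $\hat s\le1/8$, all rejections lie in the fixed set $\{u_\lambda\ge1/4\}$, which has mass at most $4\hat B$.

The second theorem interpolates between individual predictions and the risk.

**Theorem 3.2** (Oracle Bound for Coupled Test Sets). *For $M\le N$ and $0<\lambda\le\sqrt{NM}$, the predictor that draws $\theta\sim\rho_\lambda$ after receiving its input satisfies*

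$$\mathcal C_M\ \le\ \frac{1+3\lambda/\sqrt{NM}}{1-\lambda/(2N)}\ \inf_\rho\Big\{\rho[R]+\frac{\mathrm{KL}(\rho\|\pi)}{\lambda}\Big\}.$$

*Proof sketch.* We use PAC-Bayes twice with the prior $\pi_\lambda$. On the training set it bounds $\mathrm{KL}(\rho_\lambda\|\pi_\lambda)$, by the argument of [3, 4]. On the test set it applies to every posterior, however that posterior depends on the test set. See Appendix A.2. $\square$

Two modifications give the optimal rates in the remaining regimes. Trimming the vote turns an additive uniform error into a multiplicative one. Averaging over shards exploits a small dual dimension.

---

**Algorithm 1:** Trimmed Gibbs Vote

**Input:** Sample $S$, prior $\pi$, inverse temperature $\lambda$, shard count $Q$, trim $s\in[0,1/2)$, query $x$.

1. Split $S$ into $Q$ disjoint shards of size $\lfloor N/Q\rfloor$. Let $\hat\rho$ be the average of their Gibbs posteriors.
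2. Compute the vote $q=\hat\rho\{\theta:f_\theta(x)=+1\}$.
3. Output $+1$ with probability $(q-s)/(1-2s)$, clipped to $[0,1]$. Otherwise output $-1$.

*Selective version:* output a label whose vote exceeds $1/2+s$, and reject if there is none.

---

## 4 The Price of Individual Guarantees

### 4.1 The Minimax Rate

Let $1\le M\le N$, let $\nu\in[0,1/4]$ bound the benchmark risk, and let $d\le\infty$ bound the dual VC dimension. Put

$$\gamma=\frac K{\sqrt{NM}},\qquad\kappa=\frac{K\min(K,d)}N,\qquad\psi=\min\Big\{\sqrt{\nu\gamma}+\gamma,\ \ \nu^{3/4}\kappa^{1/4}+\kappa\Big\}.$$

In Theorems 4.1 and 4.2 we assume that $\min(\gamma,\kappa)\le1/4$ and that $\min(K,d)\ge C_0\log N$ for a large universal constant $C_0$.

**Theorem 4.1** (Minimax Coupled Risk).

*(a) For every class of dual VC dimension at most $d$ and every prior, Algorithm 1 with parameters depending only on $N,M,K,d,\nu$ satisfies*

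$$\mathcal C_M-R_K(D)\le C\psi\log N\qquad\text{whenever }R_K(D)\le\nu .$$

*The logarithm multiplies only the second entry of the minimum, and only when $K<d$.*

*(b) There is a class of at most $e^K$ classifiers, with dual VC dimension at most $d$ and the uniform prior, such that every non-rejecting predictor satisfies*

$$\mathcal C_M-R_K(D)\ge c\,\psi/\log^2N\qquad\text{for some }D\text{ with }R_K(D)\le\nu .$$

*The logarithm can be dropped when $\nu\ge\min(\gamma,\kappa)$.*

For $\nu=1/4$ and $d=\infty$, both bounds are of order $\sqrt{K/\sqrt{NM}}$. Individual excess error $\varepsilon$ then needs about $K^2/\varepsilon^4$ examples, the square of the classical $K/\varepsilon^2$.

*Proof sketch of (b).* Let negative inputs be $v_i=\vartheta+g_i$, with standard Gaussian noise $g_i$ and a random center $\vartheta\sim\mathcal N(0,\tau^2I)$. After $n\le\tau^{-4}$ of them have been used for training, the adversary submits

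$$v^*=\vartheta-\tau^2\sum_{i\le n}g_i+\sqrt{1-n\tau^4}\;g_0 .$$

Given $\vartheta$, this has exactly the law of a negative input. Its covariance with every training input is $\tau^2-\tau^2=0$, so it is independent of the whole training set. If positive inputs are centered Gaussians of the same variance, the learner cannot distinguish $v^*$ from one of them. In dimension $K$ the classes separate once $\tau^2$ is of order $1/K$, so the attack lasts until $n$ is of order $K^2$. Appendices A.3 and A.4 give the full proofs. $\square$

For ReLU networks with $p$ inputs, $H$ layers and $U$ units, $d=O(pH\log(pHU))$. Indeed, each layer of $k$ networks cuts a linear region into at most $(kU+1)^p$ pieces, so shattering requires $2^k\le(kU+1)^{pH}$. The extra factor $\min(K,d)$ in $\kappa$ is therefore at most the input dimension times the depth, up to a logarithm.

### 4.2 Rejection Does Not Improve the Rate

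**Theorem 4.2** (Selective Prediction). *Take $M=1$ and $\kappa\le1/4$, and consider the distributions with $R_K(D)=0$.*

*(a) For every class of dual VC dimension at most $d$ and every prior, the selective version of Algorithm 1 has the following property. Each $D$ has a set $E$ with $D(E)\le C\kappa\log N$ such that, with probability at least $1-1/N$, every example outside $E$ is accepted and labeled correctly.*

*(b) There is a class as in Theorem 4.1(b) with the following property. Let $A$ be any selective predictor that, for each such $D$, accepts and correctly labels an independent example with probability at least $1/2$. Then for some such $D$,*

$$\mathcal C_1(A,D)\ge c\kappa/\log^2N.$$

*For that $D$, any fixed set that contains all errors of $A$ with probability at least $3/4$ has mass at least $c\kappa/\log^2N$.*

### 4.3 The Risk-Optimal Temperature Can Fail

In the realizable case, the usual risk bound is best at $\lambda$ of order $N$. The radius $\hat s$ in Theorem 3.1 is small only for $\lambda$ below about $N/K$. This restriction is necessary up to logarithms.

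**Proposition 4.3** (Cold Posteriors). *Let $K\le\lambda\le N$ and $\lambda K\ge648\,NM\log N$. There are a finite class, a prior and a distribution with $R_K(D)=0$ for which $\rho_\lambda$ always has risk at most $K/\lambda$, yet has coupled risk $\mathcal C_M\ge1-1/N$.*

With $\lambda=N$ and $M=1$, this applies for all $K\le N\le e^{K/648}$. The posterior puts almost all its weight on the wrong label, so filtering by posterior confidence lets these inputs through. The proof is in Appendix A.5.

### 4.4 An Exact Learning Curve

For two Gaussian classes, the limiting coupled risk can be found exactly. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.4** (Gaussian Mixtures). *Let $y$ be uniform, with $yx\sim\mathcal N(\vartheta,I_p)$ independent of $y$. Let $p\to\infty$ with $N/p^2\to\alpha\in(0,\infty)$, fix $\mu>0$, and put*

$$V=\Phi\Big(-\Big(\mu-\frac1{\mu\sqrt\alpha}\Big)_+\Big).$$

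*Some non-rejecting predictor has $\mathcal C_1\le V+o(1)$ whenever $\|\vartheta\|\to\mu$. Every non-rejecting predictor has $\mathcal C_1\ge V-o(1)$ along some sequence with $\|\vartheta\|\to\mu$.*

The ordinary risk reaches its optimum $\Phi(-\mu)$ as soon as $N/p\to\infty$. The coupled risk stays at chance level until $N=p^2/\mu^4$. The proof is in Appendix A.6.

## 5 Related Work

Localized priors are due to Catoni [3], and bounds of order $\lambda^2/N$ on $\mathrm{KL}(\rho_\lambda\|\pi_\lambda)$ appear in [3, 4]. Theorem 3.2 is a short consequence of that technique. Our contribution there is its use on a coupled test set and the proof that no predictor does better. The closest precursor of Theorem 3.1 is by Freund, Mansour and Schapire [5], who compare an abstaining Gibbs vote with its infinite-data counterpart at a fixed input. To our knowledge, the coupled risk has not been studied before.

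Reliable learning [6, 7] permits no exceptional set and has no distribution-free rejection rate for general VC classes. Goldwasser et al. [8] handle arbitrary test examples by examining an unlabeled test batch. The sequential models of [9, 10] use label feedback. Our predictors see one test input and receive no feedback.

Gaussian mixtures were used by Schmidt et al. [12] to separate standard from $\ell_\infty$-robust sample complexity. Feldman, Kornowski and Lyu [13] use essentially the Gaussian family in our sketch to prove lower bounds on memorization. The correlation between an input and the training noise is the statistic behind tracing attacks [14]. Our attack uses it to cancel the signal exactly.

Quadratic overheads are also known for replicability and perfect generalization [15, 16]. Those lower bounds concern stability of the whole output, which a small coupled risk does not require. For example, thresholds on the line have no replicable learner [15, 17], whereas every VC class is learnable in coupled risk (Appendix A.3). Controlling a vote through the dual VC dimension follows [18, 19].

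## 6 Limitations and Broader Impacts

**Limitations.** Logarithmic gaps remain at small noise levels, and the optimal tuning uses $K$ and $\nu$. The number $\hat B$ can be computed from any variational posterior, but the individual guarantee concerns the exact Gibbs posterior, which may be hard to sample. The lower bounds are worst-case, and their adversary knows $D$. We report no experiments. We do not know whether a sample size polynomial in the ordinary VC dimension always suffices.

**Broader Impacts.** A tight risk certificate should not be presented as protection against adversarial inputs. The two guarantees can require very different sample sizes and temperatures.

## 7 Conclusions

Risk certificates and individual certificates are the two ends of one scale, indexed by the size of a test set that may depend on the training data. Localized priors attain the optimal rate along this scale. At the individual end, the required sample size is quadratic in the KL divergence, unless the dual dimension is smaller, and no rejection rule avoids that cost.

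# A Proofs

For $t\ge0$ we have $e^{-t}\le1-t+t^2/2$, and for $0\le t\le1$ we have $e^t\le1+t+t^2$. Since $\ell^2\le\ell$, a sample $U\sim D^n$ satisfies, for every fixed $\theta$,

$$\mathbf E\,e^{t(R-r_U)}\le e^{t^2R/(2n)}\quad(t>0),\qquad\mathbf E\,e^{t(r_U-R)}\le e^{t^2R/n}\quad(0<t\le n).\tag{1}$$

Write $\Delta=r_S-R$. Then $d\rho_\lambda/d\pi_\lambda=e^{-\lambda\Delta}/Z$ with $Z=\pi_\lambda[e^{-\lambda\Delta}]$.

## A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $\lambda\le N$ and $L\ge1$, and let $B\ge\max(F_\lambda,L/\lambda)$ be deterministic. With probability at least $1-2e^{-L}$,*

$$\mathrm{TV}(\rho_\lambda,\pi_\lambda)\le s:=4\lambda\sqrt{BL/N}.$$

*Proof.* We may assume $s<1$. Put $t=\sqrt{NL/B}$. Then $t^2/N=L/B\le\lambda$, so $t\le N$. Also $\lambda/t=s/(4L)\le1$. By (1), Jensen's inequality and the identity $\pi_\lambda[e^{\lambda R}]=e^{\lambda F_\lambda}$,

$$\mathbf E\,\pi_\lambda[e^{t|\Delta|}]\le2\pi_\lambda[e^{(L/B)R}]\le2e^{LF_\lambda/B}\le2e^L .$$

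By Markov's inequality, $\pi_\lambda[e^{t|\Delta|}]\le e^{2L}$ with probability at least $1-2e^{-L}$. On this event, Jensen's inequality gives $\pi_\lambda[e^{\lambda|\Delta|}]\le e^{s/2}$. Hence $Z\le e^{s/2}$ and $\pi_\lambda[e^{-\lambda|\Delta|}]\ge e^{-s/2}$. Therefore

$$1-\mathrm{TV}=\pi_\lambda\big[\min(1,e^{-\lambda\Delta}/Z)\big]\ge e^{-s/2}\,\pi_\lambda[e^{-\lambda|\Delta|}]\ge e^{-s}\ge1-s.\qquad\square$$

*Proof of Theorem 3.1.* Let $a=1-\lambda/(2N)$. By (1) and Jensen's inequality,

$$\mathbf E\,\pi[e^{-\lambda r_S}]\le\pi[e^{-a\lambda R}]\le e^{-a\lambda F_\lambda}.$$

So with probability at least $1-e^{-L}$, for every $\rho$,

$$a\lambda F_\lambda\le-\log\pi[e^{-\lambda r_S}]+L\le\lambda\rho[r_S]+\mathrm{KL}(\rho\|\pi)+L .$$

On this event $\hat B\ge B:=\max(F_\lambda,L/\lambda)$, and $\mathbf E_D u_\lambda=\pi_\lambda[R]\le\hat B$. Lemma A.1 with this $B$ gives the second claim. The total failure probability is at most $3e^{-L}=\delta$. $\square$

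## A.2 Proof of Theorem 3.2

Let $\rho$ be any random posterior defined jointly with $U\sim D^n$, and let $\pi'$ be a deterministic prior. Put $I=\mathbf E\,\mathrm{KL}(\rho\|\pi')$ and $\bar R=\mathbf E\rho[R]$. The Donsker–Varadhan formula, Jensen's inequality and (1) give

$$\mathbf E\rho[R-r_U]\le\frac It+\frac{t\bar R}{2n}\quad(t>0),\qquad\mathbf E\rho[r_U-R]\le\frac It+\frac{t\bar R}n\quad(0<t\le n).\tag{2}$$

We apply (2) three times with $\rho=\rho_\lambda$.

**The risk.** Take $U=S$, $\pi'=\pi$ and $t=\lambda$. Since $\rho_\lambda$ minimizes $\rho[r_S]+\mathrm{KL}(\rho\|\pi)/\lambda$,

$$\big(1-\lambda/(2N)\big)\bar R\le F_\lambda.\tag{3}$$

**The localized divergence.** Now let $\pi'=\pi_\lambda$. Jensen's inequality gives

$$\mathrm{KL}(\rho_\lambda\|\pi_\lambda)=-\lambda\rho_\lambda[\Delta]-\log Z\le\lambda\pi_\lambda[\Delta]-\lambda\rho_\lambda[\Delta].$$

The first term on the right has mean zero. Using (2) with $U=S$ and $t=2\lambda$, we get $I\le I/2+\lambda^2\bar R/N$. As $I$ is finite, $I\le2\lambda^2\bar R/N$.

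**The test set.** For any coupling, take $U=S'$, $\pi'=\pi_\lambda$ and $t=\lambda\sqrt{M/N}\le M$. This gives

$$\mathbf E\rho_\lambda[r_{S'}]\le\bar R\,\big(1+3\lambda/\sqrt{NM}\big).$$

Combining this with (3) proves the theorem. $\square$

## A.3 Proofs of Theorems 4.1(a) and 4.2(a)

The standing assumptions imply $C_0\log N\le K\le N$, so $N$ is large.

**The first entry of the minimum.** Take $Q=1$, $s=0$ and $\lambda=a\sqrt{NM}$ with $a=\min(1,\sqrt{\gamma/\nu})$. Theorem 3.2 gives

$$\mathcal C_M\le(1+7a)(R_K+\gamma/a)\le R_K+8\sqrt{\nu\gamma}+8\gamma.$$

**Reduction for the second entry.** We may assume $\kappa\le1$, and it suffices to bound $\mathcal C_1$. Put $L=\log(2N)$. Let $\kappa'=\kappa L$ if $K<d$, and $\kappa'=\kappa$ otherwise. Set

$$\bar\nu=\max(\nu,\kappa'),\qquad\omega=(\kappa'/\bar\nu)^{1/4}\le1,\qquad s=\omega/8 .$$

Then $1/N\le\kappa'\le\bar\nu\omega\le\nu^{3/4}\kappa'^{1/4}+\kappa'$. We will find $\lambda$, $Q$ and a deterministic function $u\ge0$ such that

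$$\mathbf E_Du\le R_K+C\bar\nu\omega,\qquad\mathbf P\Big(\sup_z|\hat\rho[\ell_z]-u(z)|>s\Big)\le\frac1N.\tag{4}$$

Outside the event in (4), the trimmed vote has $e_A(S,z)\le u(z)/(1-2s)$ for all $z$. Therefore

$$\mathcal C_1\le1/N+(1+4s)\,\mathbf E_Du\le R_K+C\bar\nu\omega,$$

which proves Theorem 4.1(a).

Outside the same event, an example with $u(z)<1/4$ has vote greater than $5/8\ge1/2+s$ for its correct label. When $\nu=0$, the set $E=\{u\ge1/4\}$ has mass at most $C\kappa'$. This proves Theorem 4.2(a).

**Proof of (4) when $K<d$.** Take $Q=1$, $\lambda=K/(1100\bar\nu\omega)$ and $u=u_\lambda$. Then $\lambda\le K/\kappa'\le N$ and $\mathbf E_Du\le F_\lambda\le R_K+1100\bar\nu\omega$. Since $K\ge L$, Lemma A.1 applies with $B=1101\bar\nu$. Its radius is

$$4\lambda\sqrt{BL/N}=\frac{4\sqrt{1101}}{1100}\cdot\frac{\sqrt{\bar\nu\kappa'}}{\bar\nu\omega}\le\frac\omega8 .$$

**Proof of (4) when $d\le K$.** Take $Q=\lceil a_0d/\omega^2\rceil$ for a large universal constant $a_0$. Since $\omega^2\ge\sqrt\kappa$, we have $Q\le2a_0\sqrt N\le N$. Put $n=\lfloor N/Q\rfloor$ and $\lambda=\omega n$. Then

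$$K/\lambda\le\frac{2KQ}{\omega N}\le\frac{4a_0\kappa}{\omega^3}=4a_0\bar\nu\omega.$$

The shard posteriors $\rho^{(1)},\dots,\rho^{(Q)}$ are i.i.d. Let $u(z)=\mathbf E\rho^{(1)}[\ell_z]$. By (3) at sample size $n$, $\mathbf E_Du\le(1+\omega)(R_K+K/\lambda)$. This is the first half of (4).

For the second half, draw $\theta_j\sim\rho^{(j)}$. These parameters are i.i.d., and the sets $\{\theta:f_\theta(x)=1\}$ form a class of VC dimension at most $d$. For such a class, the expected uniform deviation of $Q$ draws is at most $C\sqrt{d/Q}$ [20, Chapter 13]. By Jensen's inequality conditionally on $S$,

$$\mathbf E\sup_z|\hat\rho[\ell_z]-u(z)|\le C\sqrt{d/Q}.\tag{5}$$

One shard changes this supremum by at most $1/Q$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{L/(2Q)}$ with probability at most $1/N$. Since $L\le d$, the total is at most $\omega/8$ for large $a_0$. $\square$

**Discussion: All VC classes.** The bound (5) holds for any learner on the shards. With empirical risk minimization over a class of VC dimension $d_0$, the untrimmed vote has

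$$\mathcal C_1\le\inf_\theta R+C\sqrt{d_0Q/N}+C\sqrt{d/Q}.$$

Since the dual dimension is less than $2^{d_0+1}$ [21], the excess tends to zero for $Q=\lceil\sqrt N\rceil$.

## A.4 Proofs of Theorems 4.1(b) and 4.2(b)

We first extend the attack from the sketch to several test inputs.

**Lemma A.2** (Exact Cancellation). *Let $\vartheta\sim\mathcal N(0,\tau^2I_p)$, and let $g_1,\dots,g_n,g'_1,\dots,g'_k$ be independent standard Gaussian vectors. Suppose $nk\tau^4\le1$. Put $v_i=\vartheta+g_i$ and*

$$v^*_l=\vartheta-\tau^2\sum_{i\le n}g_i+g'_l-\big(1-\sqrt{1-nk\tau^4}\big)\,\frac1k\sum_{l'\le k}g'_{l'} .$$

*Given $\vartheta$, the vectors $v_1^*,\dots,v_k^*$ are i.i.d. $\mathcal N(\vartheta,I_p)$. Unconditionally, each has law $\mathcal N(0,(1+\tau^2)I_p)$ and is independent of $(v_1,\dots,v_n)$.*

*Proof.* The coordinates are independent and jointly Gaussian, so take $p=1$. Given $\vartheta$, the sum over $i$ contributes $n\tau^4\mathbf 1\mathbf 1^\top$ to the covariance of $(v^*_l)$. The terms in $g'$ contribute $I_k-n\tau^4\mathbf 1\mathbf 1^\top$. The total is $I_k$. Unconditionally, $\mathrm{Cov}(v^*_l,v_i)=\tau^2-\tau^2=0$. $\square$

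**(i) The class.** Let $p=\lfloor\min(K,d)/10\rfloor$ and $J=\lfloor K/(2p)\rfloor$. An input is a pair $(j,v)$, consisting of a cell $j\le J$ and a vector $v\in\mathbf R^p$.

Let $\mathcal W$ be a $1$-net of the unit sphere with at most $3^p$ points. Every $\vartheta\in\mathbf R^p$ then has some $w\in\mathcal W$ with $\langle w,\vartheta\rangle\ge\|\vartheta\|/2$. Fix a threshold $t\ge0$. The classifier indexed by $(w_1,\dots,w_J)\in\mathcal W^J$ outputs $-1$ exactly when $\langle w_j,v\rangle>t$.

There are at most $3^{Jp}\le e^K$ classifiers, so $R_K$ is the smallest risk in the class. Any $k\ge p$ classifiers display at most $J(ek/p)^p$ label patterns. Since $J\le N\le2^p$, this is less than $2^k$ at $k=10p$. The dual VC dimension is therefore less than $10p\le d$.

**(ii) The distributions.** Draw $\vartheta_1,\dots,\vartheta_J$ independently from $\mathcal N(0,\tau^2I_p)$. Under $D_\vartheta$, the cell $j$ is uniform, and independently the example has one of three types.

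| Type | Probability | Label | Vector |
|---|---|---|---|
| Negative | $m$ | $-1$ | $\mathcal N(\vartheta_j,I_p)$ |
| Positive | $m'$ | $+1$ | $\mathcal N(0,(1+\tau^2)I_p)$ |
| Trivial | $1-m-m'$ | $+1$ | $0$ |

Set

$$\tau^{-4}=100\,\frac{Nm}J\Big(1+\frac{Mm}J\Big),\qquad\mu^2=p\tau^2 .$$

Since $K/4\le Jp\le K/2$ and $p\ge\min(K,d)/20$,

$$c\,\min\Big(\frac\kappa m,\frac{\gamma^2}{m^2}\Big)\le\mu^4\le\min\Big(\frac\kappa m,\frac{\gamma^2}{m^2}\Big).\tag{6}$$

Let $h_\vartheta$ be a classifier with $\langle w_j,\vartheta_j\rangle\ge\|\vartheta_j\|/2$ for all $j$. The chi-squared lower tail gives $\mathbf P(\|\vartheta_j\|<\mu/2)\le e^{-p/4}$.

**(iii) The attack.** Draw the cells and types of the $M$ test examples independently of $\vartheta$ and $S$. Let $n_j$ and $k_j$ count the negative training and test examples in cell $j$. If $n_jk_j\tau^4\le1$, generate these $k_j$ test vectors by Lemma A.2. Draw all other test vectors afresh.

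Given $\vartheta$ and all cells and types, the test vectors are independent with the correct laws. Hence $S'\sim D_\vartheta^M$ for every $\vartheta$.

By symmetry it suffices to study the first test example $(x_1,y_1)$. Let $j$ be its cell, and let $k'$ be one plus the number of other negative test examples in that cell. The event

$$G=\{n_jk'\tau^4\le1\}$$

is independent of $\vartheta$ and of the type of this example. Since $\mathbf E\,n_jk'\le\tau^{-4}/100$, we have $\mathbf P(G^c)\le0.01$.

Condition on all cells and types, and average over $\vartheta$. The training data other than the negatives in cell $j$ are independent of all the variables used by Lemma A.2 in that cell. So on $G$, a negative test vector is independent of $S$ and has the law of a positive one. This proves the following property.

> $(\ast)$ Given $G$, the law of $(S,x_1)$ is the same whether the first test example is of negative or positive type.

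Write $\beta=\min(\gamma,\kappa)$.

**(iv) Noisy labels: $\nu\ge\beta$.** Take $m=m'=\nu$ and $t=0$. By (6), $\mu\le1$. For every $\vartheta$,

$$R(h_\vartheta)\le\frac\nu J\sum_j\Big(\frac12+\Phi(-\|\vartheta_j\|/2)\Big)\le\nu .$$

Moreover $\|\vartheta_j\|\ge\mu/2$ with probability at least $1/2$, and $\Phi(-\mu/4)\le1/2-0.09\mu$. Hence $\mathbf E_\vartheta R_K(D_\vartheta)\le\nu(1-\mu/25)$.

Now consider any non-rejecting predictor. Given $G$, its error probabilities on the negative and positive types sum to $1$, by $(\ast)$. Given $G^c$, the test vector is fresh for both types. The sum is then at least $1$ minus the mean total variation distance between the two class laws. Their mean KL divergence is $\frac p2\log(1+\tau^2)\le\mu^2/2$, so by Pinsker's inequality the sum is at least $1-\mu/2$.

The mean error under attack is therefore at least $\nu(1-\mu/200)$. For some $\vartheta$,

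$$\mathcal C_M-R_K\ \ge\ \nu\mu/30\ \ge\ c\min\big(\sqrt{\nu\gamma},\ \nu^{3/4}\kappa^{1/4}\big).$$

This minimum is at most $\nu$. If it equals $\sqrt{\nu\gamma}$, then $\gamma\le\nu$ and so $\gamma\le\sqrt{\nu\gamma}$. In the other case, $\kappa\le\nu^{3/4}\kappa^{1/4}$ in the same way. So the minimum is at least $\psi/2$. This proves Theorem 4.1(b) for $\nu\ge\beta$, without a logarithm.

**(v) Realizable labels.** Choose $m$ so that $\mu^2=512\log N$, which is possible by continuity. By (6),

$$c\beta/\log^2N\le m\le\beta/\mu^2\le0.01 .$$

Take $m'=1-m$ and $t=\mu/8$. For large $C_0$ we have $p\ge\mu^2$, and so $\tau\le1$.

Averaged over $\vartheta$, the classifier $h_\vartheta$ mislabels a positive example with probability at most $e^{-\mu^2/256}$. It mislabels a negative example with probability at most $e^{-p/4}+e^{-\mu^2/128}$. Both are at most $N^{-2}$.

Relabel all training and test examples by $h_\vartheta$, and mark the results with a tilde. This gives a valid coupling for a distribution $\tilde D_\vartheta$ with $R_K=0$. Given $y_1$, the relabeling changes $(S,y_1)$ with probability at most $(N+1)/N^2\le0.01$. The same holds for an independent test example.

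Let $A$ be as in Theorem 4.2(b). Without relabeling, it is correct on an independent example with mean probability at least $0.49$. Positive test examples are fresh, so

$$\mathbf E[A(+1\mid S,x_1)\mid y_1=+1]\ge0.49-m\ge0.48 .$$

By $(\ast)$, the same expectation given $y_1=-1$ is at least $0.47$. After relabeling, there is therefore some $\vartheta$ for which

$$\mathbf E[e_A(\tilde S,\tilde z_1)\mid y_1=-1]\ge0.46 .\tag{7}$$

Hence $\mathcal C_M(A,\tilde D_\vartheta)\ge0.46\,m$.

Suppose that, with probability at least $3/4$, $e_A(\tilde S,\cdot)$ vanishes outside a fixed set $E$. Since $\tilde S$ is independent of $y_1$, (7) gives $0.46\le1/4+\tilde D_\vartheta(E)/m$. Thus $\tilde D_\vartheta(E)\ge m/5$. For $M=1$ and $\kappa\le1$ we have $\gamma\ge\sqrt\kappa\ge\kappa$, so $\beta=\kappa$. This proves Theorem 4.2(b).

Finally, a non-rejecting predictor either satisfies the hypothesis on $A$ or has risk above $1/2$ on some realizable distribution. When $\nu<\beta$ we have $\psi\le2\beta$. This gives the remaining case of Theorem 4.1(b). $\square$

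## A.5 Proof of Proposition 4.3

**The instance.** Take classifiers $0,1,\dots,n$, with inputs $x\in\{\pm1\}^{n+1}$ and $f_i(x)=x_i$. Let $y=x_0$ be uniform. Each classifier $i\ge1$ errs independently with probability $q=K/(2\lambda)\in[1/(2N),1/2]$. The prior gives mass $e^{-K}$ to classifier $0$ and spreads the rest uniformly. Then $R_K=0$, and every posterior has risk at most $q$.

**The attack.** Let $k_i\sim\mathrm{Bin}(N,q)$ be the number of training errors of classifier $i\ge1$. Draw an independent test set, and let $B$ be the set of classifiers that err on all of it. Let $B'$ consist of the $|B|$ indices $i\ge1$ with the smallest $k_i$, breaking ties at random.

Permute the coordinates $1,\dots,n$ of the test inputs by a uniformly chosen permutation that maps $B$ to $B'$. Averaged over $S$, this permutation is uniform and independent of the original test set. So the new test set has law $D^M$, and every classifier in $B'$ errs on all of it.

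**The posterior mass of $B'$.** Put $\eta=\lambda/N\le1$. Tilting $\mathrm{Bin}(N,q)$ by $e^{-\eta k}$ gives $\mathrm{Bin}(N,q')$, where

$$q'=\frac q{q+(1-q)e^\eta}\le q(1-\eta/3).$$

Let $k_0=Nq(1-\eta/6)$. By Bernstein's inequality, both $\mathbf P(\mathrm{Bin}(N,q)\le k_0)$ and $\mathbf P(\mathrm{Bin}(N,q')>k_0)$ are at most

$$e^{-Nq\eta^2/108}=e^{-K\eta/216}\le N^{-3M}<q^M .$$

Now let $n\to\infty$ and apply the law of large numbers. Since $|B'|/n\to q^M$, the set $B'$ contains every $i\ge1$ with $k_i\le k_0$, with probability tending to one. The indices with $k_i>k_0$ have limiting posterior mass at most $N^{-3}$. Since $\mathbf Ee^{-\eta k_i}\ge e^{-K/2}$, classifier $0$ has limiting mass at most $e^{-K/2}\le N^{-3}$. Thus $\mathbf E\rho_\lambda(B')\ge1-1/N$ for large $n$. $\square$

## A.6 Proof of Theorem 4.4

Write $v_i=y_ix_i=\vartheta+g_i$, and denote sample means by $\bar v$ and $\bar g$.

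**Upper bound.** If $\mu^2\sqrt\alpha\le1$, a fair coin attains $V=1/2$. Otherwise predict the sign of $\langle\bar v,x\rangle$. An error on a test example with $v=yx$ implies

$$\langle\vartheta,v\rangle\le\|\bar g\|\,\|v\|.$$

Each factor on the right concentrates under its own marginal law. So the product tends to $1/\sqrt\alpha$ in probability, uniformly over couplings. The left side has law $\mathcal N(\|\vartheta\|^2,\|\vartheta\|^2)$. The error is therefore at most $\Phi\big((1/\sqrt\alpha-\mu^2)/\mu\big)+o(1)=V+o(1)$.

**Lower bound.** Draw $\vartheta\sim\mathcal N(0,\tau^2I_p)$ with $\tau^2=\mu^2/p$. Put $a=\min(\tau^2,N^{-1/2})$ and

$$v^*=\vartheta-a\sum_{i\le N}g_i+\sqrt{1-Na^2}\,g_0 ,$$

with $g_0$ a fresh standard Gaussian vector. Present $(yv^*,y)$ with an independent uniform label $y$. For every $\vartheta$, this example has the correct law.

Given $S$, the vector $v^*$ is Gaussian with mean $b\bar v$ and covariance $\sigma^2I_p$, where

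$$b=\frac{\tau^2-a}{\tau^2+1/N}\ \longrightarrow\ \Big(1-\frac1{\mu^2\sqrt\alpha}\Big)_+,\qquad\sigma^2=1+\tau^2-b(\tau^2-a)\ge1 .$$

Every non-rejecting predictor therefore has mean error at least $\mathbf E\,\Phi(-b\|\bar v\|)$. This tends to $V$, because $\|\bar v\|\to\mu$ in probability. Since also $\|\vartheta\|\to\mu$ in probability, the bound holds along a deterministic sequence with $\|\vartheta\|\to\mu$. $\square$
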